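\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Isom}{Isom}
\DeclareMathOperator{\Aut}{Aut}

\title{Non-Invertible Changes of Variables:\\ The Markov Functions of Gaussian Diffusions}
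\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all transformations $Y_t=\phi_t(X_t)$ of a nondegenerate Gaussian diffusion on $\R^n$ that are Markov for every data distribution. The maps $\phi_t$ are only assumed measurable, and may depend on time arbitrarily. We prove that, outside a countable set of times and up to relabeling, each $\phi_t$ is a finite list of polynomials with trigonometric coefficients, and that this list satisfies an SDE with polynomial coefficients. Geometrically, each is a polynomial quotient followed by the quotient by a group of symmetries. In particular, this describes the Markov functions of Brownian motion in every dimension. We give three applications. First, we extend the reverse-time Itô lemma to non-invertible maps, in the largest class where the reversed process is Markov. Second, we show that Brownian motion on a non-flat closed manifold, and reflected Brownian motion in a convex body other than an alcove, are not transformations of such a Gaussian diffusion in any dimension. Third, we obtain a structure theorem for singular Riemannian foliations of Euclidean space with closed, possibly noncompact, leaves.
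\end{abstract}

\section{Introduction}

Itô's lemma describes how a diffusion behaves under a change of variables. If $\dd X=G(t)\,\dd W$ and $\phi$ is smooth, then
\begin{equation}\label{eq:ito}
\dd\phi(X)=\tfrac12\Tr\big[G^\top H_\phi(X)G\big]\,\dd t+J_\phi(X)G\,\dd W,
\end{equation}
where $J_\phi$ is the Jacobian and $H_\phi$ the Hessian tensor. For invertible $\phi$, this is a closed equation for $Y=\phi(X)$. Otherwise $Y$ usually has memory.

The distinction matters for score-based generative models \cite{anderson,song}, which sample by reversing a Markov noising process. Robbins \cite{robbins} proved a reverse-time Itô lemma for smooth, invertible, time-dependent maps. He used it to train with Gaussian noise while sampling on a simplex, and he raised two questions. Does the lemma extend to non-invertible maps? And can transformations simplify other noising processes on constrained domains, such as Riemannian \cite{debortoli} or reflected \cite{lou} diffusions?

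A process is Markov exactly when its time reversal is. Both questions therefore lead to a classical problem: \emph{which functions of a Gaussian diffusion are Markov?} Walsh \cite{walsh} treated continuous real functions of one-dimensional Brownian motion. In higher dimensions the examples include the Bessel, Wishart and Dyson processes, wrapped and folded Brownian motions, and processes that come from no group of isometries. We show that all Markov functions arise from one construction.

The results are as follows.
\begin{enumerate}
\item \textbf{Markov Changes of Variables:} Measurable, time-dependent transformations that preserve the Markov property are generated by finitely many polynomials with trigonometric coefficients (Theorem~\ref{thm:main}). Their fibers have an explicit normal form (Theorem~\ref{thm:structure}).
\item \textbf{Non-Invertible Reverse-Time Itô Lemma:} Each such map has a closed reverse SDE, whose drift is learned by Gaussian denoising (Corollary~\ref{cor:ito}).
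\item \textbf{Bounded Domains:} We decide which Brownian motions on closed manifolds and convex bodies are transformed Gaussian diffusions (Corollary~\ref{cor:compact}).
\item \textbf{Foliations:} We extend the algebraicity theorem of Lytchak and Radeschi \cite{lr} from spheres to Euclidean space (Corollary~\ref{cor:foliation}).
\end{enumerate}

\section{Main Result}

\subsection{Assumptions}

\begin{assumption}[Gaussian Forward Process]\label{as:sde}
The process $X$ in $\R^n$ solves $\dd X=A(t)X\,\dd t+G(t)\,\dd W$. The $n\times n$ matrices $A(t)$ and $G(t)$ are real-analytic on $[0,T]$, and $G(t)$ is invertible. The initial value $X_0$ is independent of $W$. Its law is called the data distribution.
\end{assumption}

\begin{assumption}[Measurability]\label{as:map}
For each $t\in(0,T)$, $\phi_t$ is a Borel map from $\R^n$ to a standard Borel space, and it is not almost everywhere constant.
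\end{assumption}

\begin{remark}
We use the following conventions.
\begin{itemize}
\item Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. Replacing $X_t$ by $\Phi(t)^{-1}X_t$ and $\phi_t$ by $\phi_t\circ\Phi(t)$ removes the drift. Unless stated otherwise, we take $A=0$.
\item We write $D(t)=G(t)G(t)^\top$, $C(t)=\int_0^tD(r)\,\dd r$ and $\Delta_tf=\Tr(D(t)\nabla^2f)$.
\item All $\sigma$-algebras on $\R^n$ consist of Lebesgue sets and contain the null sets. Thus $\sigma(\phi)\subset\sigma(\psi)$ means that $\phi$ is almost everywhere a measurable function of $\psi$. Two maps are \emph{equivalent} if they generate the same $\sigma$-algebra.
\end{itemize}
\end{remark}

\subsection{Markov Changes of Variables}

\begin{definition}
A map $F=(F_1,\dots,F_\ell):\R^n\to\R^\ell$ is \emph{elementary} if:
\begin{enumerate}
\item each $F_i$ is a finite sum of terms $p(x)\cos(k\cdot x+c)$, with $p$ a polynomial, $k\in\R^n$ and $c\in\R$;
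\item for every $t$ there are polynomial maps $b_t$ and $\Sigma_t$ with
\begin{equation}\label{eq:closed}
\tfrac12\Delta_tF=b_t(F),\qquad J_FD(t)J_F^\top=\Sigma_t(F).
\end{equation}
\end{enumerate}
\end{definition}

By the chain rule, \eqref{eq:closed} says that each $\Delta_t$ preserves the algebra $\R[F]$ of polynomials in $F$. The maps $b_t$ and $\Sigma_t$ can be chosen to depend linearly on $D(t)$.

\begin{theorem}[Markov Changes of Variables]\label{thm:main}
Under Assumptions~\ref{as:sde} and~\ref{as:map}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every data distribution, $Y_t=\phi_t(X_t)$, $0<t<T$, is a Markov process.
\item[(ii)] For all $0<s<t<T$ there is an elementary map $F$ with
\[
\sigma(\phi_t)\subset\sigma(F)\subset\sigma(\phi_s).
\]
\end{enumerate}
In that case, $\phi_t$ is equivalent to an elementary map for all but countably many $t$, and the transition kernels of $Y$ do not depend on the data. In (i) it suffices to test data distributions supported on at most two points.
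\end{theorem}

The second theorem describes the elementary maps. For this we take $D=I$ and write $P_\tau=e^{\tau\Delta/2}$. A $\sigma$-algebra $\cG$ is \emph{stable} if $P_\tau f$ is $\cG$-measurable for all $\tau>0$ and all bounded $\cG$-measurable $f$.

A \emph{Laplacian algebra} \cite{mr} on a Euclidean space $U$ is a graded algebra $\cB$ of polynomials that contains $1$ and $|u|^2$ and is preserved by $\Delta$. Let $\Aut(\cB)$ be the group of its graded automorphisms that commute with $\Delta$. This is a compact Lie group (Lemma~\ref{lem:fg}).

Given an orthogonal splitting $\R^n=N\oplus V\oplus U$, write $v$ and $u$ for the $V$- and $U$-components of $x$. We say that $(\gamma,\theta)\in\Isom(V)\times\Aut(\cB)$ \emph{carries $x$ to $x'$} if
\begin{equation}\label{eq:carry}
v'=\gamma v\qquad\text{and}\qquad(\theta b)(u')=b(u)\quad\text{for all }b\in\cB.
\end{equation}
A subgroup $\Lambda$ thereby partitions $\R^n$ into \emph{$\Lambda$-classes}.

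\begin{theorem}[Normal Form]\label{thm:structure}
For a $\sigma$-algebra $\cG$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cG$ is stable.
\item[(b)] $\cG=\sigma(F)$ for an elementary map $F$.
\item[(c)] For some choice of origin, splitting $N\oplus V\oplus U$, Laplacian algebra $\cB$ on $U$ and closed subgroup $\Lambda\subset\Isom(V)\times\Aut(\cB)$, the Borel unions of $\Lambda$-classes generate $\cG$.
\end{enumerate}
The group $\Lambda$ can be chosen to act cocompactly on $V$ with finitely many linear parts, and to be discrete if $U=\{0\}$. The map $F$ can then be chosen so that its fibers are exactly the $\Lambda$-classes, and so that $\R[F]$ consists of all class functions that are polynomials in $u$ with coefficients trigonometric polynomials in $v$.
\end{theorem}

In words, a Markov transformation discards $N$, compresses $U$ by a polynomial map, and wraps or folds $V$, possibly twisting the compressed variables as it does so. The frequencies of a trigonometric polynomial are not required to lie in a lattice.

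\begin{proof}[Outline of the proofs]
The Markov property forces each fiber of $\phi_t$ to determine the Hessian eigenvalues of the functions that factor through it. This separates time derivatives from space derivatives and reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:structure}.

The fibers of a stable $\sigma$-algebra are equidistant, and each stays at a fixed distance from one affine subspace. The main step counts, in two ways, the long segments normal to the fibers. It shows that the fibers cannot curve inside the slices parallel to this subspace. Any two points of one fiber are then related by a global symmetry, and Bieberbach's theorem produces the trigonometric polynomials. Complete proofs are in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Special Cases}

For maps that do not depend on time, Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Brownian Motion]\label{cor:bm}
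A Borel function $\phi(X_0+W_t)$, $t>0$, of $n$-dimensional Brownian motion is Markov for every law of $X_0$ if and only if $\phi$ is equivalent to an elementary map, that is, if and only if $\sigma(\phi)$ has the form in Theorem~\ref{thm:structure}(c).
\end{corollary}

\begin{corollary}[Variance Preserving SDE]\label{cor:vp}
Let $\dd X=-\frac12\beta(t)X\,\dd t+\sqrt{\beta(t)}\,\dd W$, with $\beta>0$ analytic. A Borel function $\phi(X_t)$, $0<t<T$, is Markov for every data distribution if and only if $\phi$ is equivalent to an elementary map whose components are homogeneous polynomials.
\end{corollary}

Corollary~\ref{cor:bm} is immediate. The other corollaries are proved in Appendix~\ref{app:cor}.

\section{Applications}

\subsection{Reverse-Time Itô Lemma without Invertibility}

By Theorem~\ref{thm:main}, a Markov reverse process for all data can exist only for elementary maps, up to relabeling and loss of information over time. For these maps it does exist. Let $p_t$ be the density of $X_t$. As in \cite{robbins}, $\dd t$ is negative in reverse-time equations.

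\begin{corollary}[Non-Invertible Reverse-Time Itô Lemma]\label{cor:ito}
Let $F$ be elementary, let $Y_t=F(X_t)$, and suppose the data have finite moments of all orders. On $(0,T]$, the reversal of $Y$ solves
\begin{equation}\label{eq:reverse}
\dd\bar Y=-\big[b_t(\bar Y)+S_t(\bar Y)\big]\,\dd t+\Sigma_t(\bar Y)^{1/2}\,\dd\bar W
\end{equation}
in the sense of the martingale problem, where
\[
S_t(y)=\E\big[J_F(X_t)D(t)\nabla\log p_t(X_t)\,\big|\,Y_t=y\big].
\]
Moreover, $S_t$ minimizes the denoising loss
\begin{equation}\label{eq:loss}
S\longmapsto\E\,\big\|S(F(X_t))-J_F(X_t)D(t)C(t)^{-1}(X_0-X_t)\big\|^2 .
\end{equation}
\end{corollary}

Equation \eqref{eq:reverse} describes the reversed paths, and not only their one-time marginals. The loss \eqref{eq:loss} needs only Gaussian samples and $J_F$. It does not involve the transition density of $Y$. For invertible $F$ the conditioning is trivial, and \eqref{eq:reverse} is the equation of \cite{robbins}.

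\subsection{Diffusions on Bounded Domains}

Call a Markov semigroup $(Q_\tau)$ a \emph{transformed Gaussian diffusion} if the following holds. For some $n$, some $X$ as in Assumption~\ref{as:sde}, some Borel maps $\phi_t$ and some $C^1$ clock $\kappa$ with $\kappa'>0$, the process $\phi_t(X_t)$ is Markov with transitions $Q_{\kappa(t)-\kappa(s)}$ for every data distribution.

An \emph{alcove} is a compact fundamental chamber of a discrete group generated by Euclidean reflections. Its dihedral angles have the form $\pi/k$ with $k$ an integer.

\begin{corollary}[Bounded Domains]\label{cor:compact}\leavevmode
\begin{enumerate}
\item Brownian motion on a closed connected Riemannian manifold is a transformed Gaussian diffusion if and only if the manifold is flat.
\item Reflected Brownian motion in a convex body is a transformed Gaussian diffusion if and only if the body is an alcove.
\item The Wright--Fisher diffusion with a Dirichlet stationary law, on a simplex of dimension at least two, is not a transformed Gaussian diffusion.
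\end{enumerate}
\end{corollary}

Thus extra latent dimensions, non-smooth maps and time dependence cannot turn Brownian motion on $S^2$, on $SO(3)$ or in a disc into a Gaussian model.

\subsection{Foliations of Euclidean Space}

A singular Riemannian foliation is a smooth singular foliation in which a geodesic orthogonal to one leaf is orthogonal to every leaf it meets \cite{molino}.

\begin{corollary}[Foliations]\label{cor:foliation}
The leaves of a singular Riemannian foliation of $\R^n$ with closed leaves are exactly the fibers of an elementary map. They are the $\Lambda$-classes of a normal form as in Theorem~\ref{thm:structure}.
\end{corollary}

\section{Examples}

Throughout this section, $D=I$.

\subsection{The Ingredients of the Normal Form}

\paragraph{Folding.} On $\R$, the map $F(x)=\cos x$ has $U=\{0\}$ and $\Lambda$ infinite dihedral. It gives $\dd Y=-\frac12Y\,\dd t+\sqrt{1-Y^2}\,\dd W$. This is one of the Jacobi diffusions, a family used for generation in \cite{avdeyev}. So the dimension restriction in Corollary~\ref{cor:compact}(3) is needed.

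\paragraph{Polynomial compression.} On a space of matrices, $F(x)=x^\top x$ gives the Wishart process. Here $V=\{0\}$.

\paragraph{Twisting.} On $\R\oplus\mathbb C$, let $F(v,u)=e^{-iv}u$, viewed in $\R^2$. Then $\Delta F=-F$ and $J_FJ_F^\top=I+F^\perp(F^\perp)^\top$, where $F^\perp$ is $F$ rotated by a right angle. The fibers are helices and their common axis. Thus the trigonometric and polynomial variables cannot always be separated.

\paragraph{Compression without a group.} Let $K_0,\dots,K_m$, $m\ge1$, be symmetric matrices with $K_iK_j+K_jK_i=2\delta_{ij}I$, and let $q(x)=\sum_i(x^\top K_ix)^2$. Then
\[
\Delta q=8(m+1)|x|^2,\qquad|\nabla q|^2=16|x|^2q,\qquad x\cdot\nabla q=4q,
\]
so $(|x|^2,q)$ is elementary. For infinitely many such systems, its fibers are not the orbits of any group of isometries \cite{fkm}. Hence $\cB$ cannot be dropped from Theorem~\ref{thm:structure}.

\subsection{The Probability Simplex}

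The chess model of \cite{robbins} lives on $\{y\in\R^{12}:y_i\ge0,\ \sum_iy_i\le1\}$. This polytope has a dihedral angle $\arccos(1/\sqrt{12})$, which lies strictly between $\pi/3$ and $\pi/2$. By Corollary~\ref{cor:compact}, no replacement for the logistic map produces reflected Brownian motion there, and none produces the Wright--Fisher diffusion.

\subsection{Sharpness of the Statement}

The exceptional times in Theorem~\ref{thm:main} do occur. Take $\phi_t(x)=x$ for $t<t_0$, $\phi_t(x)=|x|^2$ for $t>t_0$, and $\phi_{t_0}(x)=(|x|^2,\psi(x))$ with $\psi$ any Borel map. Condition (ii) holds.

One data distribution is not enough in (i). The process $|X_t+ct|$ is Markov when $X_0=0$ \cite{rp}, but (ii) fails for $c\neq0$.

\section{Discussion}

\subsection{Related Work}

Dynkin \cite{dynkin} and Rogers and Pitman \cite{rp} gave sufficient conditions for a function of a Markov process to be Markov. Burke and Rosenblatt \cite{br} studied necessity for finite chains, and the dichotomy in Step~1 of Appendix~\ref{app:main} is in their spirit. These criteria test a given map, whereas Theorems~\ref{thm:main} and~\ref{thm:structure} describe all maps that pass the test. We know of no earlier description of this kind beyond dimension one \cite{walsh}. Diffusions with polynomial coefficients, including images of Laplacians, are studied in \cite{boz}. Invertible transformations of SDEs are treated in \cite{robbins,deho}.

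The closest work is geometric. Lytchak and Radeschi \cite{lr} proved that closed singular Riemannian foliations of spheres are cut out by polynomials. Mendes and Radeschi \cite{mr} identified Laplacian algebras with decompositions of spheres into equidistant submanifolds. The finite generation in Lemma~\ref{lem:fg} is their adaptation of Hilbert's argument, and the purely polynomial case of our results is close to their theory.

For noncompact fibers, Gromoll and Walschap \cite{gw} showed that metric fibrations of $\R^n$ come from generalized screw motions; see also \cite{sw}. Boltner \cite{boltner} allowed singular leaves, proved that there is an affine leaf, and constructed inhomogeneous examples. All these works assume smooth fibers. Lemma~\ref{lem:soul} follows the soul construction of Cheeger and Gromoll \cite{cg}, which Boltner also uses. Lemma~\ref{lem:gamma} is an analogue, in the $\Gamma$-calculus of \cite{bgl}, of the fact that focal points determine mean curvature \cite{ar}. The new steps are the elimination of time dependence and the rigidity argument of Appendices~\ref{app:flat} and~\ref{app:group}.

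\subsection{Limitations}
\begin{itemize}
\item \textbf{Laplacian Algebras:} Theorem~\ref{thm:structure} reduces the problem to Laplacian algebras and groups of their symmetries. It does not enumerate these algebras. That problem contains the classification of isoparametric hypersurfaces in spheres.
\item \textbf{Nondegenerate Noise:} We require $G$ to be invertible, which excludes kinetic Langevin forward processes.
\item \textbf{Exactness:} The results do not exclude maps that are approximately Markov, or Markov for one particular data distribution.
\end{itemize}

\subsection{Future Directions}
\begin{itemize}
\item \textbf{Approximation:} How large must $n$ be for a function of a Gaussian diffusion to approximate Brownian motion on a sphere to a given accuracy?
\item \textbf{Hypoelliptic Processes:} Does Theorem~\ref{thm:main} hold when $G$ is degenerate but the transition laws have densities?
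\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Write $M_rf(x)$ for the mean of $f$ over the sphere of radius $r$ about $x$. We use four classical facts.
\begin{itemize}
\item \emph{Lusin.} A Borel function that is constant on the joint level sets of a family of continuous functions is measurable with respect to that family. To see this, pass to a countable subfamily that is dense for locally uniform convergence, and apply the separation theorem for analytic sets.
\item \emph{Pizzetti.} For entire $f$, $M_rf=\sum_kc_kr^{2k}\Delta^kf$, with constants $c_k$ depending only on the dimension.
\item \emph{Bieberbach.} A discrete cocompact group of Euclidean isometries has finitely many linear parts.
\item \emph{Hilbert.} Suppose a group acts on a commutative real algebra by automorphisms, and preserves a finite-dimensional generating subspace together with an inner product on it. Then the algebra of invariants is finitely generated.
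\end{itemize}

\begin{lemma}\label{lem:gamma}
Let $\cS$ be a unital algebra of smooth functions of a time $t$, a vector $v$, and possibly further parameters. Suppose $\cS$ is preserved by $\cL=\partial_t+\frac12\Tr(D(t)\nabla^2)$, where $\nabla=\nabla_v$ and $D(t)$ is smooth and positive definite. For $g\in\cS$ put $\xi_g=D\nabla g$ and $H_g=D\nabla^2g$. Then, for $f,g\in\cS$:
\begin{enumerate}
\item[(a)] $\Gamma(f,g):=\nabla f^\top D\nabla g$ and $\nabla^kf[\xi_g,\dots,\xi_g]$, $k\ge1$, belong to $\cS$;
\item[(b)] if all elements of $\cS$ agree at two points, then $H_g$ has the same characteristic polynomial at these points.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Gamma(f,g)=\cL(fg)-f\cL g-g\cL f\in\cS$. Put $h=\frac12\Gamma(g,g)$ and let $\partial=\Gamma(g,\cdot)$ be differentiation along $\xi_g$. Then
\[
\xi_h=\partial\xi_g,\qquad H_h=H_g^2+\partial H_g .
\]
If an expression that is polynomial in the derivatives of $g$ lies in $\cS$ for all $g\in\cS$, then so do its coefficients in $\tau$ after substituting $g+\tau h$. We call this polarization. Part (a) follows by induction and polarization from
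\[
\nabla^{k+1}f[\xi_g,\dots,\xi_g]=\partial\big(\nabla^kf[\xi_g,\dots,\xi_g]\big)-k\,\nabla^kf[\xi_g,\dots,\xi_g,\xi_h].
\]

For (b), the algebra $\cS$ contains
\[
\Gamma_2(f,g):=\cL\Gamma(f,g)-\Gamma(\cL f,g)-\Gamma(f,\cL g)=\Tr(H_fH_g)+\nabla f^\top\dot D\,\nabla g .
\]
Since $\nabla h=\partial\nabla g$, the terms with $\dot D$ cancel in the first of the identities
\[
\Tr H_g^3=\Gamma_2(g,h)-\tfrac12\partial\Gamma_2(g,g),\qquad
\Tr H_g^{k+1}=\Tr(H_g^{k-1}H_h)-\tfrac1k\,\partial\Tr H_g^k .
\]
By induction and polarization, $\Tr H_g^k\in\cS$ for all $k\ge3$. The eigenvalues $\lambda_i$ of $H_g$ are real, and these traces give all moments of the measure $\sum_i\lambda_i^4\delta_{\lambda_i}$. They therefore determine the nonzero eigenvalues with their multiplicities.
\end{proof}

\begin{lemma}\label{lem:fg}
A graded unital algebra $\cB$ of polynomials that is preserved by $\Delta$ is finitely generated, and $\Aut(\cB)$ is a compact Lie group.
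\end{lemma}

\begin{proof}
The algebra is preserved by $\Delta-u\cdot\nabla$, so it is the direct sum of its intersections with the Hermite eigenspaces. Let $\Pi$ be the orthogonal projection onto its closure in Gaussian $L^2$. Then $\Pi$ maps polynomials into $\cB$ without raising the degree. For $b,b'\in\cB$ we have $\langle bp,b'\rangle=\langle p,bb'\rangle=\langle b\,\Pi p,b'\rangle$, so $\Pi(bp)=b\,\Pi p$.

The ideal of the polynomial ring generated by the homogeneous elements of $\cB$ of positive degree is generated by finitely many of them, say $b_1,\dots,b_r$. Any other such element is $b=\sum p_ib_i$ with $\deg p_i<\deg b$. Hence $b=\sum(\Pi p_i)b_i$, and induction on the degree shows that the $b_i$ generate $\cB$.

Elements of $\Aut(\cB)$ preserve $\langle b,b'\rangle=e^{\Delta/2}(bb')(0)$. So $\Aut(\cB)$ is a closed subgroup of the product of the orthogonal groups of the graded pieces. By finite generation it embeds in finitely many factors.
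\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}: Sufficiency}

\emph{(b)$\Rightarrow$(a).} Let $F(x)=F(x')$. By Pizzetti's formula, $M_rf(x)=M_rf(x')$ for all $f\in\R[F]$. Compactly supported laws are determined by their moments, so $F$ has the same law on the spheres of radius $r$ about $x$ and $x'$. Integrating in $r$ shows that $P_\tau(\psi\circ F)$ is constant on the fibers of $F$, for every bounded Borel $\psi$. It is therefore $\sigma(F)$-measurable.

\emph{(c)$\Rightarrow$(a).} Let $(\gamma,\theta)\in\Lambda$ carry $x$ to $x'$, and let $\mathbf b$ be a tuple of generators of $\cB$. Since $\theta$ commutes with $\Delta$, the same argument shows that $\mathbf b(u+\zeta)$ and $(\theta\mathbf b)(u'+\zeta)$ have the same law when $\zeta$ is a centered isotropic Gaussian in $U$. Hence $\mathcal N(x,\tau I)$ and $\mathcal N(x',\tau I)$ can be coupled so that $(\gamma,\theta)$ carries the first point to the second. So $P_\tau$ preserves bounded Borel class functions.

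The next four subsections show that (a) implies all the remaining assertions. Fix a stable $\cG$.

\subsection{Equidistant Leaves and an Affine Core}

Write $x\sim x'$ if $P_\tau f(x)=P_\tau f(x')$ for all $\tau>0$ and all bounded $\cG$-measurable $f$. The classes are closed, and we call them \emph{leaves}. A function is \emph{basic} if it is constant on leaves. A set is \emph{saturated} if it is a union of leaves.

By Lusin's theorem and $P_\tau f\to f$, the basic Borel functions generate $\cG$. A continuous function is $\cG$-measurable if and only if it is basic.

Let $f$ be continuous and basic. Then
\begin{equation}\label{eq:means}
M_rf\ \text{ is basic for every } r\ge0 .
\end{equation}
For bounded $f$ this follows from uniqueness of Laplace transforms, because $P_\tau f$ is basic for all $\tau$. The general case follows by truncation. Letting $r\to0$, we see that $\Delta f$, and hence $\nabla f\cdot\nabla g$, are basic for smooth basic $f$ and $g$.

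The relation $\sim$ is defined by countably many continuous functions. So each leaf $L$ is the zero set of a continuous basic $f\ge0$. By \eqref{eq:means},
\[
\min_{|z-x|=r}f(z)=-\lim_{j\to\infty}\tfrac1j\log M_r(e^{-jf})(x)
\]
is basic. Hence $\dist(\cdot,L)$ is basic; we say that the leaves are \emph{equidistant}. The distance to any nonempty saturated set is then basic too.

\begin{lemma}\label{lem:soul}
There is a saturated affine subspace $V$ on which the distance to each leaf is bounded.
\end{lemma}

\begin{proof}
Fix a leaf $L_0$ and a point $x_0\in L_0$, and put $\delta=\dist(\cdot,L_0)$. By equidistance, it suffices to bound $\delta$ on $V$. Call a set \emph{admissible} if it is nonempty, closed, convex and saturated, and $\delta$ is bounded on it.

We first find an admissible set. If $\delta$ is bounded, take $\R^n$. Otherwise let
\[
\beta(x)=\limsup_{R\to\infty}\big(R-\dist(x,\{\delta\ge R\})\big).
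\]
This function is basic and $1$-Lipschitz, and it vanishes on $L_0$ by equidistance. The expression under the limit is a supremum of functions $R-|x-z|$, whose Hessians are $O(1/R)$ on bounded sets. So $\beta$ is convex.

Suppose $\delta$ is unbounded on $\{\beta\le0\}$. By equidistance, there are points $z_j$ in this set with $|z_j-x_0|=\delta(z_j)\to\infty$. A subsequence of the segments $[x_0,z_j]$ converges to a unit-speed ray $x_0+\tau e$ in $\{\beta\le0\}$ with $\delta(x_0+\tau e)=\tau$. The definition of $\beta$ then gives $\beta(x_0+\tau e)\ge\tau$, a contradiction. So $\{\beta\le0\}$ is admissible.

Let $V$ be an admissible set of least dimension, and suppose its relative boundary $\partial V$ is nonempty. For $x\in V$, the limit
\[
\lim_{r\to0}r^{-1}M_r\big[\dist(\cdot,V)\big](x)
\]
is the mean distance from the unit sphere to the tangent cone of $V$ at $x$. It takes one value on the relative interior and strictly larger values on $\partial V$. By \eqref{eq:means}, $\partial V$ is saturated.

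The function $\dist(\cdot,\partial V)$ is therefore basic, and it is concave on $V$. It attains its maximum on $V$, because every leaf in $V$ meets a fixed ball about $x_0$. The set of maximizers is admissible. It has smaller dimension, since the function decreases as one moves toward a nearest boundary point. This contradiction shows that $\partial V=\emptyset$, so $V$ is affine.
\end{proof}

Move the origin into $V$, put $U=V^\perp$ and $d=\dim V$, and write $x=(v,u)$. The function $|u|^2$ is basic. Lemma~\ref{lem:soul} and a packing of disjoint balls give the following property.
\begin{enumerate}
\item[(V)] For each leaf $L$ and each $\varepsilon>0$, there is $c_0>0$ such that the $\varepsilon$-neighborhood of $L$ has volume at least $c_0R^d$ inside $\{|v|\le R\}$, for all large $R$.
\end{enumerate}

Let $\cR$ be the algebra of basic functions that are polynomials in $u$, with coefficients that are bounded continuous functions of $v$ with compactly supported Fourier transform. Its elements are entire. By Bernstein's inequality, each of their derivatives is bounded on each set $\{|u|\le\rho\}$. Let $\mathcal E=u\cdot\nabla_u$.

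\begin{lemma}\label{lem:R}
The algebra $\cR$ separates leaves and is preserved by $\mathcal E$, $\Delta_v$ and $\Delta_u$.
\end{lemma}

\begin{proof}
The operator $\mathcal Ef=\frac12\nabla|u|^2\cdot\nabla f$ preserves smooth basic functions. Hence $\cR$ is graded by the degree in $u$. If $f\in\cR$ is homogeneous, then $\Delta_vf$ and $\Delta_uf$ are components of $\Delta f\in\cR$ of different degrees. So both lie in $\cR$.

Convolve bounded continuous basic functions with radial Schwartz kernels that have compactly supported Fourier transforms. By \eqref{eq:means} the results are basic. They are entire, and they separate leaves, because such kernels contain an approximate identity. Let $f$ be one of them. All $\mathcal E^kf$ are basic, so $f(v,e^\tau u)$ is basic for every $\tau$ by analyticity. Hence the Taylor coefficients of $\lambda\mapsto f(v,\lambda u)$ at $0$ are basic. They belong to $\cR$ and sum to $f$.
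\end{proof}

We may now apply Lemma~\ref{lem:gamma} to $\cR$, with $D=I$ and no time dependence. Part (a) and Taylor's formula give
\begin{equation}\label{eq:lines}
x\sim x'\quad\Longrightarrow\quad x+\nabla_vg(x)\ \sim\ x'+\nabla_vg(x')\qquad(g\in\cR).
\end{equation}

\subsection{The Leaves Are Flat in the Directions of the Core}\label{app:flat}

Let $\cH_x=\{\nabla_vg(x):g\in\cR\}\subset V$ and $m=\max_x\dim\cH_x$. Choose $\mathbf f=(f_1,\dots,f_m)$ in $\cR$ whose $v$-gradients are independent at some point. Let $\Xi(x)$ be the $d\times m$ matrix with columns $\xi_i=\nabla_vf_i$. The Gram matrix $\Xi^\top\Xi$ is basic. Put $\omega=\det(\Xi^\top\Xi)\in\cR$. Where $\omega>0$, the $\xi_i$ form a basis of $\cH_x$.

\begin{lemma}\label{lem:flat}
There is a subspace $N\subset V$ of dimension $d-m$ such that every element of $\cR$ is invariant under translation by $N$.
\end{lemma}

\begin{proof}
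We may assume $0<m<d$. Where $\omega>0$, let $N_x$ be the orthogonal complement of $\cH_x$ in $V$.

\emph{Step 1: a segment that is normal at one end is normal at the other.} We claim that
\begin{equation}\label{eq:sym}
\omega(x)>0,\quad h\in\cH_x,\quad\omega(x+h)>0\quad\Longrightarrow\quad h\in\cH_{x+h}.
\end{equation}
Near $x$ we have
\[
\partial_{\xi_i}\xi_j+\partial_{\xi_j}\xi_i=\nabla_v(\xi_i\cdot\xi_j)=\sum_k\mu_{ij}^k\,\xi_k
\]
with smooth coefficients, because $\xi_i\cdot\xi_j\in\cR$. Solve
\[
\dot z=\sum_ic_i\xi_i(z),\qquad\dot c_k=-\tfrac12\sum_{i,j}\mu_{ij}^k(z)c_ic_j,
\]
with $z(0)=x$ and $\dot z(0)=h$. Then $\ddot z=0$. Hence $h\wedge\xi_1(x+\tau h)\wedge\dots\wedge\xi_m(x+\tau h)$ vanishes for small $\tau$, and by analyticity for all $\tau$. Taking $\tau=1$ proves \eqref{eq:sym}.

\emph{Step 2: an upper bound on the number of normal segments.} Fix $\rho>0$. Below, $K$ denotes constants that depend only on $\mathbf f$ and $\rho$. For fixed $u$ with $|u|\le\rho$, consider
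\[
\Psi:V\times\R^m\to V\times\R^m,\qquad\Psi(v,c)=\big(v+\Xi(v,u)c,\ \mathbf f(v,u)\big).
\]
Up to sign, its Jacobian determinant is
\[
\mathcal J(x,c)=(-1)^m\det\begin{pmatrix}I+\nabla_v^2(c\cdot\mathbf f)&\Xi\\ \Xi^\top&0\end{pmatrix}.
\]
Restrict $\Psi$ to $\{|v|\le R,\ \omega(v,u)>0,\ |c|\le r\}$. If this set is nonempty, then $\omega(y,u)>0$ for almost every $y\in V$, by analyticity. Fix such a $y$.

If $\Psi(v,c)=(y,z)$, then $c$ is determined by $v$. By \eqref{eq:sym}, $v$ lies in the $m$-dimensional disc of radius $Kr$ about $y$ in $y+\cH_{(y,u)}$. The area formula for the Lipschitz map $\mathbf f$ on this disc gives
\[
\int_{\R^m}\#\Psi^{-1}(y,z)\,\dd z\le Kr^m .
\]
There are no preimages unless $|y|\le R+Kr$. Apply the area formula to $\Psi$ and integrate over $u$:
\begin{equation}\label{eq:count}
\int_{\{|v|\le R,\ |u|\le\rho,\ \omega>0\}}\ \int_{|c|\le r}|\mathcal J(x,c)|\,\dd c\,\dd x\ \le\ Kr^m(R+Kr)^d .
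\end{equation}

\emph{Step 3: curvature would create too many normal segments.} Where $\omega>0$, let $S_c(x)$ be the restriction of the symmetric form $\nabla_v^2(c\cdot\mathbf f)(x)$ to $N_x$. In a basis adapted to $\cH_x\oplus N_x$ one finds
\[
\mathcal J(x,c)=\omega(x)\det\big(I+S_c(x)\big).
\]
Suppose that $\omega(x_*)>0$ and $S_c(x_*)\ne0$ for some $c$. A nonzero symmetric matrix has a nonzero eigenvalue, so $\mathcal J(x_*,\cdot)$ is a nonconstant polynomial.

This polynomial is the same at every $x\sim x_*$. Indeed, the function
\[
g=c\cdot\mathbf f+\tfrac\tau2|\mathbf f-\mathbf f(x_*)|^2\in\cR
\]
has $\nabla_v^2g(x)=\nabla_v^2(c\cdot\mathbf f)(x)+\tau\,\Xi\Xi^\top(x)$ at such points. So $\mathcal J(x,c)$ is the coefficient of $\tau^m$ in $\det(I+\nabla_v^2g(x))$, and Lemma~\ref{lem:gamma}(b) applies.

Take $\rho=|u_*|+1$. The function $\omega$ and the coefficients of $\mathcal J(x,\cdot)$ are uniformly Lipschitz on $\{|u|\le\rho\}$. Hence, on an $\varepsilon$-neighborhood of the leaf of $x_*$, we have $\omega>0$, and the coefficient of one fixed nonconstant monomial is bounded away from zero. Rescaling $c$ and using equivalence of norms on polynomials of bounded degree, we get
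\[
\int_{|c|\le r}|\mathcal J(x,c)|\,\dd c\ge c_1r^{m+1}\qquad(r\ge1)
\]
on this neighborhood, with $c_1>0$. By (V), the left side of \eqref{eq:count} is at least $c_0c_1R^dr^{m+1}$. Letting $R\to\infty$ and then $r\to\infty$ gives a contradiction. Therefore $S_c=0$ wherever $\omega>0$.

\emph{Step 4: the flat directions are constant.} Inside each slice $V\times\{u\}$, the regular level sets of $\mathbf f$ now have zero second fundamental form. So the level set through $x$ is locally the affine space $x+N_x$. Every $g\in\cR$ has $v$-gradient normal to it. By analyticity, $g$ is constant on all of $x+N_x$.

Let $a(x)\in N_x$ be a smooth local section. Differentiate $\mathbf f(x+\tau a(x))=\mathbf f(x)$ in any direction $e\in\R^n$. Since the derivatives of $\mathbf f$ are bounded on the slice,
\[
\big|\Xi(x+\tau a)^\top\partial_ea\big|=O(1/\tau)\qquad(\tau\to\infty).
\]
The columns of $\Xi(x+\tau a)$ are orthogonal to $N_x$. They have the same Gram matrix as those of $\Xi(x)$, because $x+\tau a\sim x$. It follows that $\partial_ea\in N_x$. Hence $N_x$ equals a fixed subspace $N$ on some open set. By analyticity, $\partial_ag\equiv0$ for all $a\in N$ and $g\in\cR$.
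\end{proof}

All leaves are invariant under $N$. We discard these coordinates and rename $V\cap N^\perp$ as $V$. Equidistance, (V) and \eqref{eq:lines} persist, and now $m=d$. If $d=0$, then $\cR$ is a Laplacian algebra, and Lemmas~\ref{lem:fg} and~\ref{lem:R} finish the proof with $\Lambda$ trivial. So assume $d\ge1$.

The coefficients of $\omega$ are bounded. So along some sequence $R\to\infty$, the averages of $\omega(\cdot,u)$ over $\{|v|\le R\}$ converge to a polynomial $\bar\omega(u)\ge0$. By (V), $\bar\omega\not\equiv0$.

\begin{lemma}\label{lem:rot}
Let $\bar\omega(u)>0$, and let $\eta$ be an affine vector field on $V$. If $\Xi(v,u)^\top\eta(v)$ is bounded in $v$, then $\eta$ is constant.
\end{lemma}

\begin{proof}
By Cramer's rule, $\omega(v,u)|\eta(v)|^2$ is bounded. So is $\omega(v,u)$. If $\eta$ were nonconstant, the averages of $\omega(\cdot,u)$ over large balls would tend to zero.
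\end{proof}

\subsection{Construction of the Symmetry Group}\label{app:group}

Let $\widetilde\cR$ be the smallest algebra that contains $\cR$ and is preserved by $\Delta_u$ and by all $\partial_a$ with $a\in V$. It is graded by the degree in $u$. Put
\[
\cB=\{h(v,\cdot):h\in\widetilde\cR\}.
\]
By Taylor's formula in $v$, applied in a finite-dimensional space of polynomials, $\cB$ does not depend on $v$. It is a Laplacian algebra. Define the closed subgroup
\[
\Lambda=\big\{(\gamma,\theta)\in\Isom(V)\times\Aut(\cB):\ f(\gamma v,\cdot)=\theta[f(v,\cdot)]\ \text{ for all }f\in\cR,\ v\in V\big\}.
\]

\begin{lemma}\label{lem:orbits}
The leaves are the $\Lambda$-classes.
\end{lemma}

\begin{proof}
If an element of $\Lambda$ carries $x$ to $x'$, then $f(x')=\theta[f(v,\cdot)](u')=f(x)$ for all $f\in\cR$. So $x\sim x'$.

For the converse, choose $\mathbf g=(g_1,\dots,g_q)$ in $\cR$ whose full differentials are independent at some point, with $q$ as large as possible. Call $x'$ \emph{generic} if $\omega(x')>0$, $\bar\omega(u')>0$ and $\dd\mathbf g(x')$ has rank $q$. By analyticity, generic points are open and dense. First let $x\sim x'$ with $x'$ generic. Gram matrices are basic, so $\omega(x)>0$ and $\dd\mathbf g(x)$ has rank $q$.

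\emph{Step 1: matching neighborhoods.} Choose small product neighborhoods $\Omega\ni x$ and $\Omega'\ni x'$ that $\mathbf g$ submerses onto the same ball, with connected fibers. By maximality of $q$, each $f\in\cR$ is a function of $\mathbf g$ on $\Omega$, and a function of $\mathbf g$ on $\Omega'$. By equidistance, every leaf passing close enough to $x$ meets $\Omega'$. So, after shrinking the ball independently of $f$, these two functions of $\mathbf g$ coincide. Hence
\[
Z=\{(z,z')\in\Omega\times\Omega':\mathbf g(z)=\mathbf g(z')\}
\]
is a connected manifold of equivalent pairs. We may assume that all points of $\Omega'$ are generic.

\emph{Step 2: the matching has a constant linear part.} On $Z$, the matrix $O=\Xi(z')\Xi(z)^{-1}$ is smooth. It is orthogonal, because the Gram matrices agree. By \eqref{eq:lines} with $g=c\cdot\mathbf f$,
\begin{equation}\label{eq:O}
z+a\ \sim\ z'+Oa\qquad\text{for all }a\in V .
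\end{equation}
Differentiate $\mathbf f(z+a)=\mathbf f(z'+Oa)$ along a curve in $Z$. The terms containing $\dot z$ and $\dot z'$ are bounded in $a$. Hence $\Xi(z'+Oa)^\top\dot Oa$ is bounded in $a$, and Lemma~\ref{lem:rot} gives $\dot O=0$. So $O$ is constant on $Z$.

\emph{Step 3: the automorphism.} Let $\mathcal P$ be the algebra of pairs $(h,h')\in\widetilde\cR\times\widetilde\cR$ with $h(z)=h'(z')$ on $Z$. Equivalently, $h=\psi(\mathbf g)$ on $\Omega$ and $h'=\psi(\mathbf g)$ on $\Omega'$, for one smooth $\psi$. This algebra contains $(f,f)$ for every $f\in\cR$. By \eqref{eq:O}, it contains $(\partial_ag_i,\partial_{Oa}g_i)$. The functions $\Delta_ug_i$, $\nabla_ug_i\cdot\nabla_ug_j$ and $\mathcal Eg_i$ lie in $\cR$. By the chain rule, $\mathcal P$ is therefore preserved by
\[
(\Delta_u,\Delta_u),\qquad(\mathcal E,\mathcal E),\qquad(\partial_a,\partial_{Oa}).
\]
By minimality of $\widetilde\cR$, both projections $\mathcal P\to\widetilde\cR$ are onto.

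For $(h,h')\in\mathcal P$, the finite series defining $e^{\Delta_u/2}$ gives
\[
e^{\Delta_u/2}(h^2)(x)=e^{\Delta_u/2}(h'^2)(x').
\]
The two sides are Gaussian integrals of $h(v,\cdot)^2$ and $h'(v',\cdot)^2$. So $h(v,\cdot)=0$ if and only if $h'(v',\cdot)=0$. Consequently
\[
\theta:\ h(v,\cdot)\longmapsto h'(v',\cdot)
\]
is a well-defined algebra automorphism of $\cB$. It commutes with $\Delta_u$ and $\mathcal E$, and it satisfies $(\theta b)(u')=b(u)$.

Apply $\theta$ using the pairs $(\partial_a^kf,\partial_{Oa}^kf)$, and sum the Taylor series. This gives $\theta[f(v+a,\cdot)]=f(v'+Oa,\cdot)$ for all $f\in\cR$. With $\gamma(v+a)=v'+Oa$, the pair $(\gamma,\theta)$ belongs to $\Lambda$ and carries $x$ to $x'$.

\emph{Step 4: arbitrary pairs.} Let $x\sim x'$. Choose generic points $x_j'\to x'$. By equidistance, there are $x_j\sim x_j'$ with $x_j\to x$. The elements of $\Lambda$ carrying $x_j$ to $x_j'$ lie in a compact set, since $\Aut(\cB)$ is compact. Any limit point carries $x$ to $x'$.
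\end{proof}

This proves (c).

\subsection{Trigonometric Form}

Let $\bar\Lambda$ be the image of $\Lambda$ in $\Isom(V)$. It is closed, since $\Aut(\cB)$ is compact. It is cocompact by Lemmas~\ref{lem:soul} and~\ref{lem:orbits}.

Regard each $f\in\cR$ as a bounded map from $V$ to a finite sum of graded pieces of $\cB$. Let $\operatorname{sp}f$ be the compact support of its Fourier transform. The identity $f\circ\gamma=\theta f$ has three consequences.
\begin{enumerate}
\item The set $\operatorname{sp}f$ is invariant under the linear parts of $\bar\Lambda$.
\item Let a one-parameter subgroup of $\Lambda$ induce the affine vector field $\eta$ on $V$. Then $\partial_\eta f=\dot\theta f$ is bounded, so $\eta$ is constant by Lemma~\ref{lem:rot}. Thus the identity component of $\bar\Lambda$ is the group of translations by a subspace $V_0$.
\item If $(\gamma,\theta)\in\Lambda$ and $\gamma$ is translation by $a$, then the Cayley--Hamilton theorem gives
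\begin{equation}\label{eq:floquet}
e^{ik\cdot a}\ \text{ is an eigenvalue of }\theta\text{ on those graded pieces, for every }k\in\operatorname{sp}f .
\end{equation}
In particular, $k\cdot a$ takes finitely many values on $\operatorname{sp}f$.
\end{enumerate}

The linear parts of $\bar\Lambda$ preserve $V_0$. The image of $\bar\Lambda$ in $\Isom(V/V_0)$ is cocompact. It is also discrete. Indeed, elements whose images lie in a compact set can be moved by $V_0$ into a compact subset of $\bar\Lambda$, and such a subset meets finitely many components. By Bieberbach's theorem, the linear parts act on $V/V_0$ through a finite group.

The set $\bigcup_i\operatorname{sp}f_i$ spans $V$. Otherwise the bounded functions $f_i$ would be constant in a common direction, contradicting $\omega\not\equiv0$. Its projection to $V_0$ is therefore a spanning set. This set is finite by \eqref{eq:floquet} and is permuted by the linear parts. So the linear parts also act on $V_0$ through a finite group. They are orthogonal, so there are finitely many of them. If $U=\{0\}$, then translations by $V_0$ fix $\mathbf f$, so $V_0=\{0\}$ and $\Lambda$ is discrete.

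The translations in $\bar\Lambda$ now form a cocompact subgroup. Choose elements $(\gamma_j,\theta_j)\in\Lambda$ that translate by a basis $a_1,\dots,a_d$ of $V$. By \eqref{eq:floquet}, each $\operatorname{sp}f$ is finite. Since $f$ is bounded in $v$, it is a trigonometric polynomial in $v$.

It remains to find finitely many generators. By Lemma~\ref{lem:fg}, the eigenvalues of each $\theta_j$ on $\cB\otimes\mathbb C$ lie in a finitely generated multiplicative group. By \eqref{eq:floquet}, the additive group $\mathcal K$ generated by all the sets $\operatorname{sp}f$ is finitely generated. It is invariant under the linear parts.

Let $\mathcal D$ be the algebra of real-valued finite sums $\sum_{k\in\mathcal K}e^{ik\cdot v}b_k(u)$ with $b_k\in\cB\otimes\mathbb C$. The group $\Lambda$ acts on $\mathcal D$ by $f\mapsto\theta f\circ\gamma^{-1}$. Take a finite generating set of $\mathcal K$ that is invariant under the linear parts and under negation. The corresponding sines and cosines, together with finitely many graded pieces of $\cB$, span a generating subspace on which $\Lambda$ preserves an inner product. By Hilbert's theorem, the invariants are finitely generated.

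The invariants contain $\cR$ by the definition of $\Lambda$. They are basic by Lemma~\ref{lem:orbits}, so they equal $\cR$. Thus $\cR=\R[F]$ for a finite tuple $F$. By Lemma~\ref{lem:R}, $F$ is elementary and its fibers are the leaves. Hence $\cG=\sigma(F)$. This completes the proof of Theorem~\ref{thm:structure}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\cG_t=\sigma(\phi_t)$, and let $P_{s,t}$ be convolution with $\mathcal N(0,C(t)-C(s))$. Consider Dynkin's condition:
\begin{equation}\label{eq:dynkin}
P_{s,t}f\ \text{ is $\cG_s$-measurable whenever $0<s<t<T$ and $f$ is bounded and $\cG_t$-measurable.}
\end{equation}
Since $X_s$ has a density, \eqref{eq:dynkin} implies (i), with kernels that do not depend on the data.

Assume (ii). The algebra $\R[F]$ is preserved by $\int_s^t\Delta_r\,\dd r$, which is a linear combination of the operators $\Delta_r$. Apply Theorem~\ref{thm:structure} in coordinates where $C(t)-C(s)=I$. It shows that $P_{s,t}$ preserves $\sigma(F)$-measurability, and \eqref{eq:dynkin} follows.

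Now assume (i) for data supported on at most two points.

\emph{Step 1: Dynkin's condition holds.} Fix $0<r<s<t$, a bounded $\cG_t$-measurable $f$, and a bounded $\cG_r$-measurable $h$ that is not almost everywhere constant. Disintegrate the finite measure $e^{-|x|}\dd x$ over $\phi_s$, and multiply the conditional measures by $e^{|x|}$. This gives $\dd x=\int\nu_y\,\lambda(\dd y)$, with $\nu_y$ carried by $\phi_s^{-1}(y)$.

When $X_0=z$, the conditional means of $f(X_t)$ and $h(X_r)$ given $Y_s=y$ are
\[
\alpha_y(z)=\frac{P_{0,s}[(P_{s,t}f)\nu_y](z)}{P_{0,s}\nu_y(z)},\qquad
\beta_y(z)=\frac{P_{0,r}[h\,P_{r,s}\nu_y](z)}{P_{0,s}\nu_y(z)} .
\]
Both are continuous in $z$. By the Markov property, the conditional covariance of $f(X_t)$ and $h(X_r)$ given $Y_s$ vanishes for each of the data distributions $\delta_z$, $\delta_{z'}$ and $\frac12(\delta_z+\delta_{z'})$. The law of total covariance then gives
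\[
\big(\alpha_y(z)-\alpha_y(z')\big)\big(\beta_y(z)-\beta_y(z')\big)=0 .
\]
For $\lambda$-almost every $y$, this holds for all rational $z,z'$, and hence for all $z,z'$.

It follows that $\alpha_y$ or $\beta_y$ is constant. Indeed, if $\alpha_y(z_1)\ne\alpha_y(z_2)$, then every $\alpha_y(z)$ differs from one of these two values, so $\beta_y(z)=\beta_y(z_1)=\beta_y(z_2)$.

Gaussian convolution is injective on signed measures of exponential growth. If $\beta_y\equiv c$, then $(h-c)P_{r,s}\nu_y=0$ almost everywhere. This is impossible, because $P_{r,s}\nu_y>0$. So $\alpha_y$ is constant, and injectivity shows that $P_{s,t}f$ equals this constant $\nu_y$-almost everywhere. This proves \eqref{eq:dynkin}.

\emph{Step 2: separating time from space.} Write $x\sim_sx'$ if the functions $P_{s,t}f$ in \eqref{eq:dynkin}, for all $t$ and $f$, agree at $x$ and $x'$. Call a function \emph{$s$-basic} if it is constant on these classes. Let $\cM_s\subset\cG_s$ be the $\sigma$-algebra generated by these functions $P_{s,t}f$. Every $s$-basic Borel function is $\cM_s$-measurable.

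Fix $s<t'<t$. Let $\cS$ be the algebra of smooth functions $g(r,x)$ on $[s,t')\times\R^n$, with bounded derivatives of all orders including zero, such that $g(r,\cdot)$ is $r$-basic for every $r$. It is preserved by $\cL=\partial_r+\frac12\Delta_r$, because
\[
\cL g(r,\cdot)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(P_{r,r+\varepsilon}\,g(r+\varepsilon,\cdot)-g(r,\cdot)\big)
\]
and $g(r+\varepsilon,\cdot)$ is $\cG_{r+\varepsilon}$-measurable. By Lemma~\ref{lem:gamma}(b), $\Delta_rg=\Tr H_g$ is $r$-basic. So $\cS$ is preserved by $\Delta_r$ and by $\partial_r$ separately.

Let $f$ be bounded and $\cG_t$-measurable. The function $g(r,\cdot)=P_{r,t}f$ belongs to $\cS$. So all its $r$-derivatives at $r=s$ are $s$-basic. For each $x$, the function $(r,r')\mapsto P_{r,r'}f(x)$ is real-analytic on the connected set $\{0<r<r'<T\}$. Therefore $P_{r,t}f$ is $s$-basic for every $r<t$. Letting $r\uparrow t$ gives
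\begin{equation}\label{eq:sandwich}
\cG_t\subset\cM_s\subset\cG_s .
\end{equation}

\emph{Step 3: $\cM_s$ is stable.} By \eqref{eq:sandwich}, $f$ is also $\cG_{r'}$-measurable for $s<r'<t$. So $P_{r,r'}f$ is $s$-basic for an open set of pairs $(r,r')$, and by analyticity for all pairs $r<r'$.

Using this with $s'\in(s,t)$ in place of $s$ shows that $P_{s,t}f$ is $\cG_{s'}$-measurable. Hence
\[
\cM_s=\bigvee_{t>s}\cG_t .
\]
By the monotone class theorem, $P_{r,r'}$ maps all bounded $\cM_s$-measurable functions to $s$-basic functions. The kernels of $(P_{r,r+\tau/j})^j$ converge in $L^1$ to that of $\mathcal N(0,\tau D(r))$ as $j\to\infty$. So convolution with this Gaussian has the same property, for all $r$ and $\tau$.

In coordinates where $D(s)=I$, the $\sigma$-algebra $\cM_s$ is therefore stable, and its leaves are the classes of $\sim_s$. Let $F$ be the map provided by the last sentence of Theorem~\ref{thm:structure}. For $g\in\R[F]$, differentiating the convolution at $\tau=0$ shows that $\Delta_rg$ is basic. It is still polynomial in $u$ and trigonometric in $v$, so $\Delta_rg\in\R[F]$. Thus $F$ is elementary for the given forward process. Since $\cM_s=\sigma(F)$, \eqref{eq:sandwich} gives (ii).

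\emph{Step 4: exceptional times.} With respect to a Gaussian measure, the spaces $L^2(\cG_s)\ominus L^2(\cM_s)$ are mutually orthogonal by \eqref{eq:sandwich}. By separability, only countably many are nonzero. For all other $s$, we have $\cG_s=\cM_s=\sigma(F)$.\qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:vp}}

Constant maps are trivial, so assume $\phi$ is not almost everywhere constant. After removing the drift, $D(t)$ is scalar and $\phi_t=\phi(\alpha_t\,\cdot)$, with $\alpha_t>0$ strictly decreasing.

Suppose $\phi(X_t)$ is Markov for all data. Dilations preserve stability, so Theorem~\ref{thm:main} shows that $\sigma(\phi)$ is stable. It also shows that $\sigma(\phi(\lambda\,\cdot))\subset\sigma(\phi)$ for $\lambda$ in an interval. If $f$ is entire and basic, then $f(\lambda\,\cdot)$ is basic for those $\lambda$. Hence its homogeneous Taylor components at the origin are basic. So the basic polynomials form a graded algebra that separates leaves and is preserved by $\Delta$. Lemma~\ref{lem:fg} gives homogeneous generators.

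Conversely, if $F$ has homogeneous components, then $\sigma(F)$ is invariant under dilations. So (ii) holds.\qed

\subsection{Proof of Corollary~\ref{cor:ito}}

On $[\varepsilon,T]$, the reversal of $X$ has generator $\frac12\Delta_t+(D(t)\nabla\log p_t)\cdot\nabla$ \cite{anderson,hp}. Apply it to $\psi\circ F$, with $\psi$ smooth and compactly supported, and use \eqref{eq:closed}. For $0<s<t$, the variable
\[
\psi(Y_s)-\psi(Y_t)-\int_s^t\Big[\big(b_r(Y_r)+J_FD(r)\nabla\log p_r(X_r)\big)\cdot\nabla\psi(Y_r)+\tfrac12\Tr(\Sigma_r\nabla^2\psi)(Y_r)\Big]\dd r
\]
has mean zero given $(X_\tau)_{\tau\ge t}$, and hence given $(Y_\tau)_{\tau\ge t}$. Integrability follows from the moment assumption and Tweedie's formula
\[
\nabla\log p_r(X_r)=\E\big[C(r)^{-1}(X_0-X_r)\mid X_r\big].
\]

By \eqref{eq:dynkin}, the law of $(Y_\tau)_{\tau\ge r}$ given $X_r$ depends only on $Y_r$. So $X_r$ is independent of $(Y_\tau)_{\tau\ge r}$ given $Y_r$. Under the conditional expectation, the score term may therefore be replaced by $S_r(Y_r)$. This is the martingale problem for \eqref{eq:reverse}.

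By Tweedie's formula, $S_t(Y_t)$ is the conditional mean given $Y_t$ of the regression target in \eqref{eq:loss}. So it minimizes that loss.\qed

\subsection{Proof of Corollary~\ref{cor:compact}}

Closed flat manifolds and alcoves are quotients of Euclidean space by discrete groups of isometries. Brownian motion projects to the required process, which proves sufficiency.

For necessity, let $E$ be the compact state space and $E^\circ$ its interior as a manifold. On $E^\circ$, the generator is $\frac12\Delta_g$ plus a smooth drift, for a Riemannian metric $g$. For the Wright--Fisher diffusion, $g$ is a multiple of the Fisher--Rao metric, which has constant positive curvature in dimension at least two.

In all three cases, $(Q_\tau)$ is a Feller diffusion semigroup with continuous, strictly positive, symmetric densities relative to its stationary law \cite{bh,griffiths,eg}. Its eigenfunctions $e_j$ are thus continuous and separate the points of $E$. By elliptic regularity they are smooth on $E^\circ$, and expansions of functions in $C_c^\infty(E^\circ)$ converge smoothly on compact subsets. So they provide local coordinates on $E^\circ$.

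Each $Y_t$ has a density, so Assumption~\ref{as:map} holds. By \eqref{eq:dynkin},
\begin{equation}\label{eq:intertwine}
P_{s,t}(f\circ\phi_t)=(Q_{\kappa(t)-\kappa(s)}f)\circ\phi_s\quad\text{almost everywhere.}
\end{equation}
Taking $f=e_j$ shows that each $e_j\circ\phi_s$ has a smooth version, with derivatives that are bounded and continuous in $(s,x)$, locally uniformly in $s$. The $e_j$ embed the compact space $E$. So we may take $\phi_s$ continuous, and smooth on $\phi_s^{-1}(E^\circ)$. Then \eqref{eq:intertwine} holds everywhere, and the fibers of $\phi_s$ are the classes of $\sim_s$.

Fix $s$ with $\cG_s=\cM_s$, and choose coordinates with $D(s)=I$. For a finite linear combination $e$ of eigenfunctions, compare conditional variances in \eqref{eq:intertwine} as $t\downarrow s$. This gives
\[
|\nabla(e\circ\phi_s)|^2=\kappa'(s)\,|\nabla e|_g^2\circ\phi_s\qquad\text{on }\phi_s^{-1}(E^\circ).
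\]
So, up to a constant scale, $\phi_s$ is a Riemannian submersion there.

Take the normal form of $\cG_s$. The set $\{|u|\le1\}$ is $\cG_s$-measurable and has positive measure. The densities of $Q_\tau$ are bounded below, so \eqref{eq:intertwine} shows that $P_{r,s}\mathbf 1_{\{|u|\le1\}}$ is bounded away from zero for $r<s$. This forces $U=\{0\}$, so $\Lambda$ is discrete and cocompact.

The image of $\phi_s$ is then compact and has full measure. So $\phi_s|_V$ induces a homeomorphism $V/\Lambda\to E$. Over $E^\circ$ it is a scaled Riemannian submersion with discrete fibers, hence a local similarity. Thus $g$ is flat. This proves (1) and (3).

Finally, let $E$ be a convex body. The map $\phi_s|_V$ is locally injective exactly at the points with trivial stabilizer. By invariance of domain, these points form the preimage of $E^\circ$. They cover $E^\circ$, which is simply connected. So each component of this set is mapped onto $E^\circ$ by a similarity. Fixed sets of codimension at least two do not disconnect a chamber. The closure of a component is therefore a chamber of the mirrors of $\Lambda$. Hence $E$ is an alcove.\qed

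\subsection{Proof of Corollary~\ref{cor:foliation}}

We use the following known properties of a singular Riemannian foliation of $\R^n$ with closed leaves.
\begin{itemize}
\item The leaves are equidistant. The singular leaves lie in a locally finite union of submanifolds of codimension at least two. The regular part is a Riemannian submersion onto an orbifold \cite{molino}.
\item The mean curvature field of the regular leaves projects to this orbifold \cite{ar}.
\end{itemize}

Brownian motion started at a regular point never meets the singular set. Its projection solves the martingale problem for half the orbifold Laplacian minus half the projected mean curvature. This operator is elliptic with smooth coefficients, so the law of the projection depends only on the initial leaf.

Hence, if $f$ is bounded, Borel and constant on leaves, then $P_\tau f$ is constant on regular leaves. By continuity and equidistance, it is constant on all leaves. The saturated Borel sets thus generate a stable $\sigma$-algebra. Its leaves in the sense of Appendix~\ref{app:proofs} are the given ones, because distance functions to leaves separate them. Theorem~\ref{thm:structure} applies.\qed

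\end{document}
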